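# Matrix Multiplication and Clique Lower Bounds for Computing Age of Incorrect Information Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholds on the age of incorrect information (AoII) that depend only on the monitor's estimation were proposed as a cheap substitute for the optimum thresholds, which also depend on the source state. We study how cheap either computation can be. We consider an $N$-state discrete-time Markov source, a geometric channel with preemption, polynomial penalties of fixed degree, and thresholds at most $H$. For an estimation-based policy with one recurrent class, we perform a full policy iteration step in $\tilde O(N^{\omega+\epsilon}+NH)$ exact arithmetic operations, where $\omega$ is the matrix multiplication exponent. The exponent cannot be lowered. Even for the linear penalty, an algebraic computation tree needs $\Omega(N^\omega)$ operations to find the best such thresholds, or just to decide whether always transmitting is best. For state-aware thresholds and nondecreasing penalties, a step takes $O(HN^{\omega+\epsilon})$ operations. We show that for $H=N$, finding the optimum state-aware thresholds, or computing their cost to inverse-polynomial accuracy, is at least as hard as detecting a 4-clique on $\Theta(N)$ vertices. This last result is a reduction, not an unconditional time bound.

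## I. Introduction

A remote monitor has to keep its estimation of a changing source accurate while using few transmissions. The age of information [1] measures how old the monitor's data is. The age of incorrect information (AoII) [2] measures how long it has been wrong. For a source $X_t$ with estimation $\hat X_t$,
$$\mathrm{AoII}_t=t-\max\{t'\le t: X_{t'}=\hat X_{t'}\}.$$

For continuous-time Markov sources, Cosandal, Akar and Ulukus [3] show that the optimum policy uses one AoII threshold for each pair of source state and estimation. They also propose a relaxation with one threshold per estimation. Cosandal, Ulukus and Akar [4] develop this relaxation in discrete time, for penalties that depend on the estimation, and solve it by policy iteration on a semi-Markov decision process (SMDP). It is extended to phase-type channels in [5]. Restricted thresholds are also used for hybrid ARQ in [6].

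The motivation for the relaxation is computational. For $N$ states, [4] and [5] quote $O(N^6)$ for the optimum policy and $O(N^3)$ for the relaxed one, while [3] reports $O(N^4)$ per improvement step for the latter. Applied directly, the formulas of [4] invert a separate matrix for every estimation, which takes order $N^4$ operations by elimination. We know of no lower bound for either problem beyond the input size. The bounds of [7] for general Markov decision processes are of that order.

Our tools come from algebraic complexity. The Frobenius form was used to obtain many matrix powers at once in [8], [9]. Lower bounds by differentiating a computation go back to Baur and Strassen [10], and were extended to decision problems by Lickteig [11]; see also [12]. Testing whether a walk is closed through the lengths of an entry path and an exit path is an idea of Potechin and Shallit [13].

The contribution of this paper is to locate both threshold problems, in the model of [4] with polynomial penalties.

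- We reduce one policy iteration step for the relaxed problem to essentially the cost of one matrix product, when the thresholds are at most $N$.
- We prove a matching unconditional lower bound in exact arithmetic. It applies to every deterministic algorithm that finds the optimum thresholds, whether or not it uses an SMDP.
- We show that the state-aware problem contains 4-clique detection, both for exact optimization and for high-accuracy evaluation. An algorithm with exponent $\omega$ for it would find 4-cliques as fast as matrix multiplication finds triangles.

We do not bound the number of iterations, and we do not study numerical stability.

## II. System Model

The source is an irreducible Markov chain on $N$ states with transition matrix $Q=(q_{ij})$, and some $q_{ii}$ is positive. A packet sent in slot $t$ is preempted if $X_{t+1}\ne X_t$. Otherwise it is delivered with probability $\sigma\in(0,1]$, and then $\hat X_{t+1}=X_t$. The estimation changes only on delivery. A packet sent in state $i$ is thus delivered with probability $\sigma q_{ii}$. (Table I of [4] prints $\sigma(1-q_{ii})$ here. We follow its verbal description, under which the probabilities sum to one.)

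Each transmission costs $\lambda$. A slot with estimation $j$ and AoII $a\ge1$ also costs $f_j(a)$, where $f_j$ is a polynomial of degree at most a fixed constant $K$. Synchronized slots are free. We write $J$ for the long-run average cost.

**Definition 1 (Threshold Policies).** A *state-aware* policy transmits when $X_t=i\neq j=\hat X_t$ and $\mathrm{AoII}_t>\tau_{ji}$. It is *estimation-based* if $\tau_{ji}=\tau_j$ for all $i$. Thresholds lie in $\{0,\dots,H\}$, where $H\ge1$ is the truncation level called $\tau_{\max}$ in [4].

We count the real operations $+,-,\times,\div$ and comparisons. A deterministic algorithm for a given $N$ is then a finite *algebraic computation tree*, and its worst-case cost is the depth of the tree. The exponent $\omega$ is the infimum of all $w$ such that $N\times N$ matrices can be multiplied in $O(N^w)$ operations. A recent preprint gives $\omega\le 9/4$ [14]; we do not use its value. Throughout, $\epsilon>0$ is arbitrary and $\tilde O$ hides logarithmic factors.

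## III. SMDP Formulation and Main Results

A *cycle-$j$* starts in a slot with $X_t=\hat X_t=j$ and ends just before the next synchronized slot. Let $r_j$ and $d_j$ be its expected cost and length, and let $p_{ji}$ be the probability that a cycle-$i$ follows. The cycles of [4] merge consecutive synchronized slots. This divides $r_j$, $d_j$ and $p_{ji}$, $i\ne j$, by $1-q_{jj}$, which does not affect policy iteration.

For real $\eta$ and a vector $v$, define
$$\Gamma_j(\tau)=r_j(\tau)-\eta\, d_j(\tau)+\sum_i p_{ji}(\tau)(v_i-v_j).$$
Suppose that the chain $(p_{ji})$ of the present policy has one recurrent class. *Value determination* solves $\Gamma_j(\tau_j)=0$ for all $j$, with $v_N=0$, and gives $\eta=J$. *Policy improvement* then minimizes $\Gamma_j(\tau)/d_j(\tau)$ for each $j$. Any other policy $\tau'$, whose chain has stationary law $\mu'$, satisfies
$$J(\tau')-\eta=\frac{\sum_j\mu'_j\Gamma_j(\tau'_j)}{\sum_j\mu'_jd_j(\tau'_j)}.\tag{1}$$
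If $Q$ has positive entries, then $\mu'>0$. In that case the present policy is optimum exactly when $\Gamma_j(\tau)\ge0$ for all $j$ and $\tau$.

**Theorem 1.** Consider a policy whose chain $(p_{ji})$ has one recurrent class.

1. If it is estimation-based, then $\tilde O(N^{\omega+\epsilon}+NH)$ operations suffice for value determination, for policy improvement by exhaustive search, and for the stationary probabilities $\mathbb P(\hat X=j,\mathrm{AoII}=a)$ for all $j$ and all $a\le H$.
2. If it is state-aware and the penalties are nondecreasing, then $O(HN^{\omega+\epsilon})$ operations suffice for value determination and for minimizing every $\Gamma_j$ over all threshold vectors $(\tau_{ji})_i$.

**Theorem 2.** Fix $\sigma\in(0,1]$, let $f_j(a)=a$, and let $H\geq1$. Suppose that an algebraic computation tree with input $(Q,\lambda)$ decides whether $\tau=0$ is an optimum estimation-based policy, or outputs an optimum one. Then its depth is $\Omega(N^\omega)$ as $N\to\infty$. This holds even if the tree is correct only for doubly stochastic $Q$ with positive entries and all $q_{ii}=1/2$.

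Hence, for positive $Q$ and $H\le N$, testing an estimation-based policy for optimality has exponent exactly $\omega$. So does one step of policy iteration.

**Theorem 3.** Detecting a 4-clique in an $n$-vertex graph reduces, with $\tilde O(n^2)$ additional work, to $O(\log n)$ instances of any one of the following problems:

1. approximating the minimum cost of a state-aware policy within $N^{-30}$;
2. approximating the cost of a given state-aware policy within $N^{-30}$;
3. finding an optimum state-aware policy.

The instances have $H=N=O(n)$, $\sigma=\lambda=1$, rational data of $O(\log n)$ bits, and one increasing affine penalty shared by all estimations.

With ordinary matrix multiplication and $H=N$, Theorem 1 gives $\tilde O(N^3)$ and $O(N^4)$ per step. The second exponent is that of exhaustive 4-clique search. The usual $k$-clique hypothesis has recently been reported false (see the account in [15]), so we attach no numerical exponent to Theorem 3.

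## IV. Calculation of the SMDP Parameters

Let $e_j$ be the $j$th unit column vector, let $\Pi_j=I-e_je_j^T$, and write $M_j=M\Pi_j$ for any matrix $M$. Put $D=\operatorname{diag}(q_{ii})$ and $R=Q-\sigma D$. The matrices $Q_j$ and $R_j$ govern the two regimes of a cycle-$j$. Since $R$ is irreducible and substochastic with a deficient row, $I-R$ and $I-R_j$ are invertible.

### A. Treating All Estimations Together

**Lemma 1.** Let $G(z)=(I-zM)^{-1}$. For every row vector $x$,
$$x(I-zM_j)^{-1}=\big(x-u(z)e_j^T\big)G(z),\qquad u(z)=\frac{xG(z)e_j-xe_j}{G_{jj}(z)}.\tag{2}$$

**Proof:** Let $w$ be the right side. Then $we_j=xe_j$ and $w(I-zM)\Pi_j=x\Pi_j$. Therefore $w(I-zM_j)=w(I-zM)\Pi_j+we_je_j^T=x$. ∎

Take $M=R$ and $z=1$. After one inversion, (2) lets us apply all the matrices $(I-R_j)^{-1}$, each to its own row or column vector, with $O(1)$ matrix products. Powers can be handled as follows.

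**Lemma 2.** For each $j$, let a row vector $x_j$, a column vector $y_j$ and an integer $0\le t_j\le H+1$ be given. All numbers $x_jM_j^ky_j$ with $k\le H+1$, and all rows $x_jM_j^{t_j}$, can be computed in $\tilde O(N^{\omega+\epsilon}+NH)$ operations.

**Proof:** The deterministic algorithm of [16] finds, in $O(N^{\omega+\epsilon})$ operations, a similarity from $M$ to a block diagonal matrix $F$ with companion blocks. Move all $x_j,y_j,e_j$ to this basis with $O(1)$ matrix products. A row vector is now a list of residues modulo the block polynomials, whose degrees sum to $N$, and $F$ multiplies each residue by the variable. Fast polynomial arithmetic [17] performs each of the following in $\tilde O(N+H)$ operations.

(a) Compute $x\,p(F)$ for $\deg p\le H+1$. Reduce $p$ modulo all block polynomials with a remainder tree, and multiply.

(b) Expand $x(I-zF)^{-1}y$ to order $H+1$. In a block of size $m$, the vector $y$ is a linear functional on residues. Its values on the first $2m$ monomials follow from the block's recurrence by one series division. One convolution with $x$ then gives $xF^ky$ for $k<m$, and these values determine the block's rational generating function. Add the fractions along a binary tree and expand.

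By (2), the series $x_j(I-zM_j)^{-1}y_j$ and $u(z)=\sum_k u_kz^k$ come from four uses of (b) and series arithmetic. Also by (2),
$$x_jM_j^t=x_jM^t-e_j^T\sum_{k=0}^{t}u_kM^{t-k},$$
which needs two uses of (a). One more matrix product returns all rows to the original basis. ∎

### B. Calculation for Estimation-based Thresholds

Under threshold $\tau$, let $x_{j,a}(i)$ be the probability that a cycle-$j$ reaches AoII $a$ with the source in state $i$. Then
$$x_{j,a}=e_j^TQ_j^a\quad(a\le\tau+1),\qquad x_{j,\tau+1+k}=e_j^TQ_j^{\tau+1}R_j^k.$$
Expand $f_j(\tau+1+k)+\lambda=\sum_{m=0}^K\alpha_{jm}(\tau)\binom{k+m}{m}$ as a polynomial in $k$. Summing over $k$ gives
$$\begin{aligned}
r_j(\tau)&=\sum_{a=1}^\tau f_j(a)\,e_j^TQ_j^a\mathbf 1+\sum_{m=0}^K\alpha_{jm}(\tau)\,e_j^TQ_j^{\tau+1}(I-R_j)^{-m-1}\mathbf 1,\\
d_j(\tau)&=\sum_{a=0}^\tau e_j^TQ_j^a\mathbf 1+e_j^TQ_j^{\tau+1}(I-R_j)^{-1}\mathbf 1,\\
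p_{ji}(\tau)&=\sigma q_{ii}\,e_j^TQ_j^{\tau+1}(I-R_j)^{-1}e_i\qquad(i\ne j).
\end{aligned}$$

**Proof of Theorem 1, part 1:** First compute the vectors $(I-R_j)^{-m-1}\mathbf 1$ by (2). Lemma 2 and prefix sums then give $r_j(\tau)$ and $d_j(\tau)$ for all $j$ and all $\tau\le H$. Lemma 2 also gives the rows $e_j^TQ_j^{\tau_j+1}$, and hence all $p_{ji}(\tau_j)$. Two linear systems of order $N$ give $(\eta,v)$ and the stationary law $\mu$. Next,
$$\sum_ip_{ji}(\tau)(v_i-v_j)=e_j^TQ_j^{\tau+1}y_j,\qquad y_j=\sigma(I-R_j)^{-1}D(v-v_j\mathbf 1),$$
so one more use of Lemma 2 gives every $\Gamma_j(\tau)$. Finally, $\mathbb P(\hat X=j,\mathrm{AoII}=a)=\mu_jx_{j,a}\mathbf 1/\sum_i\mu_id_i$. The numbers $x_{j,a}\mathbf 1$ come from Lemma 2 with $M=Q$ and with $M=R$. ∎

### C. Calculation for State-aware Thresholds

**Proof of Theorem 1, part 2:** Stack the rows $x_{j,a}$ into one matrix. Advancing $a$ takes one product with $Q$ and $O(N^2)$ corrections for deliveries and returns. Beyond AoII $H$ every state transmits, so the tail formulas above apply. This gives value determination.

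For improvement, let $V_j(i,a)$ be the least expected sum of (slot cost $-\,\eta$) up to the end of the cycle, plus $v$ at the next cycle. The tail formulas give $V_j(\cdot,H+1)$. For $a\le H$,
$$V_j(i,a)=f_j(a)-\eta+q_{ij}v_j+\sum_{i'\ne j}q_{ii'}V_j(i',a+1)+\min\{0,\ \lambda-\sigma q_{ii}(V_j(i,a+1)-v_i)\}.$$
Each $a$ takes one matrix product for all $(i,j)$. The right side is monotone in $V_j(\cdot,a+1)$, so backward induction shows that $V_j(i,a)$ is nondecreasing in $a$. The minimizing rule is therefore a threshold rule. ∎

## V. Lower Bound for Estimation-based Thresholds

We find the weight $\lambda$ at which always transmitting stops being optimum, and show that its Taylor expansion in $Q$ contains a matrix product. Throughout this section, $f_j(a)=a$, $Q$ is positive with $q_{ii}=1/2$, and
$$s=\sigma/2,\qquad R=Q-sI,\qquad G=(I-R)^{-1}.$$

### A. Calculation of the Switching Weight

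**Lemma 3.** Let $\eta$ and $v$ belong to the policy $\tau=0$, and put $\phi_j=(G^2)_{jj}/G_{jj}+\lambda sG_{jj}$. Then
$$\Gamma_j(1)=1-s+\frac1{G_{jj}}-\Big(\frac12-s\Big)\lambda-\big((I-R)\phi\big)_j.\tag{3}$$

**Proof:** For $\tau=0$, (2) gives $\sum_az^ax_{j,a}=e_j^TG(z)/G_{jj}(z)$ with $G(z)=(I-zR)^{-1}$. We have $G(z)\mathbf 1=\mathbf 1/(1-(1-s)z)$ and $G'(1)=G^2-G$. Evaluating and differentiating at $z=1$ yields
$$d_j=\frac1{sG_{jj}},\qquad \frac{p_{ji}}{d_j}=s^2G_{ji}\ \ (i\neq j),\qquad \frac{r_j}{d_j}=\frac1s+\lambda-\phi_j.$$
Value determination therefore reads $sv-s^2Gv=(1/s+\lambda-\eta)\mathbf 1-\phi$. Multiplying by $I-R$ gives
$$s\big(\eta\mathbf 1+(I-Q)v\big)=(1+s\lambda)\mathbf 1-(I-R)\phi.\tag{4}$$

Let $V_j(i,a)$ now denote the value of Section IV-C when the source always transmits. Thresholds $\tau$ and $\tau-1$ differ only at AoII $\tau$, so
$$\Gamma_j(\tau)-\Gamma_j(\tau-1)=\sum_{i\ne j}(e_j^TQ_j^\tau)_i\,\big[s(V_j(i,\tau+1)-v_i)-\lambda\big].\tag{5}$$
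The difference $m_j(i)=V_j(i,a+1)-V_j(i,a)\ge1$ is the expected remaining length of the mismatch. Conditioning on the first step of a cycle gives
$$\sum_{i\ne j}q_{ji}V_j(i,1)=\eta+v_j/2,\qquad \sum_{i\ne j}q_{ji}m_j(i)=d_j-1.$$
Thus (5) yields $\Gamma_j(1)=s\big(\eta+v_j-(Qv)_j+d_j-1\big)-\lambda/2$. Now substitute (4). ∎

Let $Q_0$ have all off-diagonal entries equal to $1/(2(N-1))$, and let $G_0$ be the corresponding $G$. It acts as $1/s$ on $\mathbf 1$. On the orthogonal complement it acts as
$$c=\Big(\frac12+s+\frac1{2(N-1)}\Big)^{-1}.$$
Write $g$ and $g_2$ for the diagonal entries of $G_0$ and $G_0^2$. As $N\to\infty$, we have $c,g\to c_\infty=2/(1+\sigma)$ and $g_2\to c_\infty^2$.

At $Q_0$, the right side of (3) equals
$$1-s+1/g-sg_2/g-\lambda(1/2-s+s^2g).$$
Its slope in $\lambda$ is negative, and its constant term tends to $3/2-\sigma/(1+\sigma)>0$. For large $N$ it therefore has a root $\lambda_0>0$. Near $Q_0$, let $\Lambda_j(Q)$ be the root of (3) in $\lambda$. It is a rational function of $Q$.

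At $(Q_0,\lambda_0)$, symmetry makes every bracket in (5) vanish for $\tau=1$. The brackets for $\tau\ge2$ are larger by at least $s$, so they are positive throughout a neighborhood of this point. In that neighborhood, (1) shows that
$$\tau=0\text{ is the unique optimum if }\lambda<\min_j\Lambda_j(Q),\text{ and is not optimum if }\lambda>\min_j\Lambda_j(Q).\tag{6}$$

### B. A Matrix Product in the Switching Weight

Let $n=\lfloor N/6\rfloor$, let $X,Y,Z$ be $n\times n$ matrices, and set
$$E=\begin{bmatrix}0&X&0\\0&0&Y\\Z&0&0\end{bmatrix}\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix},$$
padded with zeros to order $N$. All row and column sums of $E$ vanish, as do the diagonals of $E$ and $E^2$. Moreover, $\operatorname{tr}E^3=24\operatorname{tr}(XYZ)$. For small $E$, the matrix $Q_0+E$ is one of the inputs allowed in Theorem 2.

**Lemma 4.** For large $N$, there are $\alpha\ne0$ and $\beta$ such that
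$$\Lambda_j(Q_0+E)=\lambda_0+\alpha\operatorname{tr}(XYZ)+\beta(E^3)_{jj}+O(\|E\|^4).$$

**Proof:** Since $G_0E=EG_0=cE$,
$$G=G_0+\sum_{k\ge1}c^{k+1}E^k,\qquad G^2=G_0^2+\sum_{k\ge1}(k+1)c^{k+2}E^k.$$
Put $t_j=(E^3)_{jj}$ and $\lambda=\lambda_0$. Up to $O(\|E\|^4)$, we get $G_{jj}=g+c^4t_j$ and $\phi_j=\text{const}+\kappa t_j$, where
$$\kappa=4c^5/g-c^4g_2/g^2+\lambda_0sc^4.$$
The first two terms of $\kappa$ tend together to $3c_\infty^4$, so $\kappa>0$ for large $N$. Also $E\phi=O(\|E\|^4)$, because $E\mathbf 1=0$. Hence (3) equals $\kappa\sum_it_i/(2(N-1))$, plus a multiple of $t_j$, plus $O(\|E\|^4)$. Dividing by the nonzero slope in $\lambda$ proves the claim. ∎

### C. Proof of Theorem 2

The *rank* of a trilinear form is the least number of products of three linear forms that sum to it. We use Bini's theorem in the following form [18, Chs. 15 and 20]. If the form $\operatorname{tr}(XYZ)$ on $m\times m$ matrices, $m\ge2$, is a limit of forms of rank at most $r$, then $r\ge m^\omega$.

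We write $\partial_Xh$ for the differential of $h$ in the variables $X$. Thus $\partial_{XY}h$ is a bilinear form and $\partial_{XYZ}h$ is a trilinear form.

**Lemma 5.** Suppose that $h$ is computed by $L$ arithmetic operations from affine functions of $(X,Y,Z)$. At a point where $h$ and all divisors are nonzero, $\partial_{XYZ}\log|h|$ has rank at most $6L+1$.

**Proof:** For each product $w=uv$, list the pair $(u,v)$. For each quotient $w=u/v$, list $(w,v)$ and use $u=wv$. The product rule shows, by induction, that every computed $w$ has $\partial_{XY}w$ in the span of the at most $2L$ forms $\partial_Xu\,\partial_Yv$ and $\partial_Xv\,\partial_Yu$ of the listed pairs $(u,v)$. The same holds for $XZ$ and $YZ$.

Let $\mathcal S$ be the vector space of sums of these at most $6L$ forms, each multiplied by an arbitrary linear form in the remaining block. Its elements have rank at most $6L$. A second induction with the product rule shows that every $\partial_{XYZ}w$ lies in $\mathcal S$. Finally, $\partial_{XYZ}\log|h|$ is an element of $\mathcal S$ plus $2\,\partial_Xh\,\partial_Yh\,\partial_Zh/h^3$. ∎

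**Proof of Theorem 2:** If the tree outputs thresholds, append a test of whether they sum to zero. This adds $O(N)$ operations. Let $L$ be the resulting depth, and restrict the inputs to $(Q_0+E,\lambda)$. Write $y=(X,Y,Z)$. Each node then computes a rational function of $(y,\lambda)$. We discard branches that divide by the zero function, since no input follows them.

Every ball around $y=0$ contains an open set on which $\min_i\Lambda_i$ equals a single $\Lambda=\Lambda_j$. Factor each nonzero node function as $(\lambda-\Lambda(y))^e\,u(y,\lambda)$, where $e$ is an integer and $u$ has neither a zero nor a pole along the whole graph of $\Lambda$. Choose $y_0$ in the open set so that all these $u$ are finite and nonzero at $(y_0,\Lambda(y_0))$. We also require every partial derivative of $\Lambda$ that is not identically zero to be nonzero at $y_0$. These conditions exclude only a proper algebraic subset.

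Some tested function $h$ has $e\neq0$. Otherwise the inputs $(y_0,\Lambda(y_0)\pm\varrho)$ would follow the same path for small $\varrho>0$, contradicting (6). Differentiate $\log|h|=e\log|\lambda-\Lambda|+\log|u|$ at $(y_0,\Lambda(y_0)+\varrho)$:
$$-\frac{\varrho}{e}\,\partial_{XYZ}\log|h|=\partial_{XYZ}\Lambda+\frac{\partial_{XY}\Lambda\,\partial_Z\Lambda+\partial_{XZ}\Lambda\,\partial_Y\Lambda+\partial_{YZ}\Lambda\,\partial_X\Lambda}{\varrho}+\frac{2\,\partial_X\Lambda\,\partial_Y\Lambda\,\partial_Z\Lambda}{\varrho^2}+O(\varrho).$$
The two middle terms together have rank at most $3n^2+1$. By Lemma 5, $\partial_{XYZ}\Lambda(y_0)$ is therefore a limit of forms of rank at most $6L+3n^2+2$. Let $y_0\to0$ along a sequence with the same $j$. The same conclusion then holds for $\partial_{XYZ}\Lambda_j(0)$.

Setting one row and the same column of each of $X,Y,Z$ to zero removes $(E^3)_{jj}$ from Lemma 4. What remains is a nonzero multiple of the matrix multiplication form of order $n-1$. Hence
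$$6L+3n^2+2\ge(n-1)^\omega.\tag{7}$$

It remains to absorb the term $n^2$. For any single variable $y_k$, we have $\partial_k\log|h|=-e\,\partial_k\Lambda/\varrho+O(1)$. Thus $h$ depends on every variable on which $\Lambda$ depends. By Lemma 4 there are at least $3(n-1)^2$ of these. Each input entry contains at most one of them, so $2L+1\ge3(n-1)^2$. Together with (7), this gives $L=\Omega(N^\omega)$. ∎

## VI. Lower Bound for State-aware Thresholds

In the source below, the monitor stores one vertex $j$ of a graph while the source walks through three others. The optimum policy keeps or replaces the stored vertex according to adjacency. The AoII records whether the walk closes into a triangle.

### A. Construction of the Source

Delete the isolated vertices of the graph and add one disjoint edge, so that some vertex lies in no 4-clique. Call the vertices $1,\dots,n$, where we may assume that $n$ is large. Let $\mathcal K_j$ count the ordered triples that form a 4-clique with $j$.

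Take $\sigma=\lambda=1$ and $f(a)=1+\gamma a$. Set
$$\gamma=n^{-8},\quad \zeta=n^{-16},\quad \varepsilon_\ell=\frac{10^{-\ell}}n,\quad h_\ell=\frac1{2-\varepsilon_\ell}\ \ (\ell=1,2,3),\quad h_4=\frac12-\frac{3\gamma\theta}8.$$
The free parameters are an integer $\theta\in[4n+8,4n+15]$ and numbers $\xi_1,\dots,\xi_n\in[0,3/4]$. There are $N=13n+2$ states, and $H=N$.

- The *origin* $\mathsf o$ holds with probability $1-\zeta$. Otherwise it moves to a uniformly chosen *key* $\mathsf k_j$.
- The key $\mathsf k_j$ holds with probability $1-\zeta$. Otherwise it moves to the *pivot* $\mathsf p_j$.
- The pivot $\mathsf p_j$ holds with probability $\xi_j$. Otherwise it moves to $\mathsf{in}_1$.
- The entry line $\mathsf{in}_1,\dots,\mathsf{in}_{4n}$ advances one state per slot, except that $\mathsf{in}_{4u}$ exits to $(1,u)$ with probability $1/(n-u+1)$. The exit index $u$ is thus uniform.
- The *layer state* $(\ell,v)$, for $\ell=1,2,3$, holds with probability $h_\ell$. For each neighbor $w$ of $v$, it moves with probability $1/(2n)$ to $(\ell+1,w)$, or to $\mathsf{out}_{4(n+1-w)}$ if $\ell=3$. For each $j$ not adjacent to $v$, including $j=v$, it moves to $\mathsf k_j$ with probability $\varepsilon_\ell$. The remaining probability goes to $\mathsf o$.
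- The exit line moves through $\mathsf{out}_{4n},\dots,\mathsf{out}_1$, one state per slot, and then to the *gate* $\mathsf g$.
- The gate holds with probability $h_4$. Otherwise it moves to $\mathsf o$.

The assigned probabilities of a layer state sum to at most $1-1/(2n)+3\varepsilon_\ell/2<1$. The chain is irreducible because no vertex is isolated. Every policy has a single positive recurrent class, since a long stay at $\mathsf o$ forces synchronization there.

### B. Calculation of the Cost of a Trip

Call $\mathsf o$ and the keys *anchors*. A *trip* starts in the slot after the source leaves an anchor, and ends with its first slot at the next anchor. Its length is at most $8n+1$ plus five geometric holding times with bounded means. Consecutive trips start $\bar T=1/\zeta+O(n)$ slots apart on average.

Let $\nu$ be the stationary law of the sequence of anchors. It does not depend on $\theta$ or $\xi$. A trip from a key ends at a key with probability at most $\sum_\ell n\varepsilon_\ell/(1-h_\ell)\le1/3$. Hence $\nu_{\mathsf o}\ge1/3$ and $\nu_{\mathsf k_j}\ge1/(3n)$.

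In the *trip problem* from anchor $x$, the system is synchronized just before the trip. We charge the usual costs, except that a mismatch of age $a$ in the last slot is charged $f(a)+1$. Let $W_x^\tau$ be the expected charge of policy $\tau$, and let $W_x$ be the minimum over all strategies. Both are $O(n)$, uniformly in $\tau$.

**Lemma 6.** Every state-aware policy satisfies $\bar TJ(\tau)\ge\sum_x\nu_xW_x^\tau-O(\zeta n)$. If its thresholds are zero whenever the source is at an anchor, then $\bar TJ(\tau)=\sum_x\nu_xW_x^\tau+O(\zeta n)$.

**Proof:** We work in steady state. Call a trip *bad* if the slot before it is mismatched, and let $M=\max_xW_x^\tau=O(n)$. The mean charge per trip is at least $\sum_x\nu_xW_x^\tau-M\,\mathbb P(\text{bad})$.

Consider a stay at an anchor that begins with a mismatch of age $a$ and contains $S$ mismatched slots. The next trip is bad with probability $\zeta\,\mathbb ES$. If the policy transmits at once, then $S=1$ and the stay costs $f(a)+1$. Otherwise the stay costs at least $f(a)+S-1$, and $\mathbb E(S-1)\ge1-\zeta$. In both cases, its expected cost exceeds the charge $f(a)+1$ by at least $M\zeta\,\mathbb ES-O(\zeta n)$. After averaging, the terms $M\,\mathbb P(\text{bad})$ cancel. This proves the first claim.

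With zero thresholds at the anchors, charges equal actual costs. A trip can then be bad only if the preceding stay lasted one slot, which has probability $\zeta$. The AoII inherited by a trip is at most the total length of the run of preceding trips that were each followed by a one-slot stay. Its mean is $O(\zeta n)$. Bad trips therefore contribute $O(\zeta n)$. ∎

Let $W(y,a)$ be the minimum remaining charge from $\mathsf{in}_1$ with estimation $y$ and AoII $a$. It is nondecreasing in $a$ and does not depend on $\xi$. It takes the same value $W(*,a)$ for all pivots $y$.

We define *reference thresholds* according to the source state. They are $0$ at the anchors, $\theta-1$ at the gate, and $N$ on the lines and pivots. At $(\ell,v)$ the threshold is $N$ if the estimation is a key $\mathsf k_j$ with $j$ not adjacent to $v$, and $0$ otherwise.

Finally, define a filter on functions of $\theta$ by
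$$\sum_{m=0}^6b_mz^m=(1-z)^2\Big(1-\frac z2\Big)\prod_{\ell=1}^3(1-h_\ell z),\qquad \mathcal L_a\varphi=\sum_{m=0}^6b_m\,\varphi(4n+12+a-m).$$

**Lemma 7.** If $y$ is a key or a pivot and $1\le a\le n$, the reference thresholds attain $W(y,a)$ within $O(n^{-14})$. Moreover, for $a\in\{2,3\}$,
$$\mathcal L_aW(\mathsf k_j,a)=\frac{3h_1h_2h_3}{32}\,n^{-12}\,\mathcal K_j+O(n^{-14}).\tag{8}$$

The proof is given in the Appendix.

### C. Proof of Theorem 3

**Parts 1 and 2.** Take $\xi=0$. Then $W_{\mathsf o}=2+\gamma$ and $W_{\mathsf k_j}=1+\gamma+W(\mathsf k_j,2)$. By Lemmas 6 and 7, both the minimum cost and the cost of the reference thresholds satisfy
$$J/\zeta=\sum_x\nu_xW_x+O(n^{-14}).$$
The filter $\mathcal L_2$ removes constants. By (8), $\mathcal L_2(J/\zeta)$ is $O(n^{-14})$ if there is no 4-clique, and $\Omega(n^{-13})$ if there is one. An error of $N^{-30}$ in $J$ changes it by only $O(n^{-14})$. Seven instances therefore decide the question.

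**Part 3.** Fix $\theta$ and take all $\xi_j\in[1/4,3/4]$. Put $\Delta_j=W(\mathsf k_j,3)-W(*,1)$. A trip ends at $\mathsf k_j$ with probability $O(1/n)$, and the AoII-dependent part of the charge is $O(\gamma n^2)$. Hence $\Delta_j=O(1/n)$.

Suppose the source is at $\mathsf p_j$ with estimation $\mathsf k_j$ and AoII $a$. Transmitting now has value
$$f(a)+1+(1-\xi_j)W(\mathsf k_j,a+1)+\xi_jW(*,1).$$
Waiting one slot first adds
$$\pi_j(a)=\xi_j\big[f(a+1)+1+(1-\xi_j)\big(W(\mathsf k_j,a+2)-W(*,1)\big)\big]-1,$$
which is nondecreasing in $a$. Starting from AoII $1$, waiting $m$ slots adds $\sum_{a=1}^m\xi_j^{a-1}\pi_j(a)$. The best rule at the pivot is therefore a threshold. If $\pi_j(1)>0$, every positive threshold loses at least $\pi_j(1)$. If $\pi_j(1)<0$, threshold zero loses at least $|\pi_j(1)|$.

Combine the reference thresholds with these best pivot thresholds, capped at $N$. The resulting policy attains every $W_x$ within $O(n^{-14})$, since staying at a pivot for $n$ slots is exponentially unlikely. By Lemma 6, an optimum policy $\tau^*$ must then satisfy
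$$\sum_x\nu_x\big(W_x^{\tau^*}-W_x\big)=O(n^{-14}).$$
All terms are nonnegative, so $W_{\mathsf k_j}^{\tau^*}-W_{\mathsf k_j}=O(n^{-13})$. Thus the threshold of $\tau^*$ for estimation $\mathsf k_j$ and source state $\mathsf p_j$ reveals the sign of
$$\pi_j(1)=\xi_j\big[2+2\gamma+(1-\xi_j)\Delta_j\big]-1,$$
unless this quantity is $O(n^{-13})$.

As a function of $\xi_j$, it has slope $2+O(1/n)$ and a root in $[1/4,3/4]$. It does not depend on the other $\xi_i$. We can therefore bisect on all $\xi_j$ simultaneously. After $O(\log n)$ instances we know every root, and hence every $\Delta_j$, within $O(n^{-13})$.

Repeat this for the seven values of $\theta$ in $\mathcal L_3$. By (8), we obtain $\frac3{32}h_1h_2h_3\,n^{-12}\mathcal K_j$ within $O(n^{-13})$, up to the shift $\mathcal L_3W(*,1)$, which is common to all $j$. Since some $\mathcal K_j$ is zero, subtracting the smallest value and rounding recovers every $\mathcal K_j$. Each instance takes $\tilde O(n^2)$ work to write down. ∎

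## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" IEEE Infocom, 2012.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," IEEE/ACM Trans. Netw., 28(5), 2020.

[3] I. Cosandal, N. Akar, and S. Ulukus, "Multi-threshold AoII-optimum sampling policies for CTMC information sources," arXiv:2407.08592.

[4] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing functions of age of incorrect information for remote estimation," arXiv:2504.10451.

[5] I. Cosandal, S. Ulukus, and N. Akar, "Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies," arXiv:2606.32010.

[6] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369.

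[7] Y. Chen and M. Wang, "Lower bound on the computational complexity of discounted Markov decision problems," arXiv:1705.07312.

[8] P. Sankowski and K. Węgrzycki, "Improved distance queries and cycle counting by Frobenius normal form," Theory Comput. Syst., 63, 2019.

[9] A. Karczmarz and P. Sankowski, "Sensitivity and dynamic distance oracles via generic matrices and Frobenius form," arXiv:2308.08870.

[10] W. Baur and V. Strassen, "The complexity of partial derivatives," Theor. Comput. Sci., 22, 1983.

[11] T. Lickteig, "On semialgebraic decision complexity," ICSI technical report, 1990.

[12] P. Bürgisser, M. Karpinski, and T. Lickteig, "Some computational problems of linear algebra as hard as matrix multiplication," Comput. Complexity, 1, 1991.

[13] A. Potechin and J. Shallit, "Lengths of words accepted by nondeterministic finite automata," Inf. Process. Lett., 162, 2020.

[14] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026.

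[15] "Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations," arXiv:2612.27091.

[16] A. Storjohann, "Deterministic computation of the Frobenius form," IEEE FOCS, 2001.

[17] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, Cambridge University Press, 2013.

[18] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

## Appendix

We prove Lemma 7 by working backwards through the trip. A transmission on either line cannot be delivered, so only the gate and the layers involve a decision.

**The gate.** Let $U(a)$ be the minimum remaining charge at $\mathsf g$ with AoII $a$. Then $U(0)=2+\gamma$. For $a\ge1$, the difference $B(a)=U(a)-U(0)$ satisfies
$$B(a)=1+(2-h_4)\gamma a+\min\{h_4B(a+1),\,1\},\tag{9}$$
where the second option is to transmit. Define
$$\psi(m)=\sum_{i\ge0}2^{-i}(m-1-i)^+,\qquad \tilde B(a)=2+\tfrac32\gamma a-\tfrac34\gamma\,\psi(\theta-a).$$
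Then
$$h_4\tilde B(a+1)=1-\tfrac34\gamma\big[\theta-a-1+\tfrac12\psi(\theta-a-1)\big]+O(\gamma^2n(n+a)).$$
The bracket equals $\psi(\theta-a)\geq0$ when $a<\theta$. When $a\geq\theta$, it is negative and $\psi(\theta-a)=0$. So $\tilde B$ satisfies (9) up to $O(\gamma^2n(n+a))$, and threshold $\theta-1$ attains the minimum up to the same error. Iterating (9), with $h_4\le1/2$, gives
$$U(a)=4+\gamma+\tfrac32\gamma a-\tfrac34\gamma\,\psi(\theta-a)+O(\gamma^2n(n+a)).\tag{10}$$
The same expression holds for the charge of threshold $\theta-1$.

**The layers.** First set $\gamma=0$, so that arrival at the gate has terminal charge $4$ and the AoII is irrelevant. Let $V(x,y)$ be the minimum remaining charge with source state $x$ and estimation $y$. For $x=(\ell,v)$ and $y\ne x$, put
$$A=h_\ell\big(V(x,y)-V(x,x)\big)-1,\qquad C=\sum_{x'\ne x}q_{xx'}\big(V(x',y)-V(x',x)\big).$$
Here $A$ is the advantage of transmitting. The Bellman equations give $V(x,y)-V(x,x)=2+C+\min\{A,0\}$, that is,
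$$A/h_\ell-\min\{A,0\}=C+\varepsilon_\ell.$$
Hence $A$ has the sign of $C+\varepsilon_\ell$, and $|A|\ge|C+\varepsilon_\ell|/2$.

Suppose $y$ is a pivot or an earlier layer state. It cannot recur during the trip, so $C=0$ and $A\geq\varepsilon_\ell/2$.

Suppose $y=\mathsf k_j$. Holding $y$ saves $2$ if the trip ends at $\mathsf k_j$, and saves nothing otherwise. A direct move to $\mathsf k_j$ thus contributes $2\varepsilon_\ell$ to $-C$ when $j$ is not adjacent to $v$, and zero when it is. The next layer is entered with probability at most $1/2$ in this step. From there, the trip ends at $\mathsf k_j$ with probability at most $\sum_{\ell'>\ell}\varepsilon_{\ell'}/(1-h_{\ell'})\le\varepsilon_\ell/3$. Later layers therefore contribute between $0$ and $\varepsilon_\ell/3$ to $-C$. It follows that $A\ge\varepsilon_\ell/3$ if $j$ is adjacent to $v$, and $A\le-\varepsilon_\ell/2$ otherwise.

Now restore $\gamma$. Every value at AoII $a$ changes by $O(\gamma n(n+a))$, which is $O(n^{-6})$ for $a\le N+1$. The margins above are $\Omega(1/n)$, so the decisions persist at all ages up to $N$. Starting from $a\le n$, an age above $N$ occurs with probability $2^{-\Omega(n)}$ under any strategy, and its contribution to the charge is also $2^{-\Omega(n)}$. Together with (10), this proves the first claim of the lemma.

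**The filter.** Start from estimation $\mathsf k_j$ and AoII $a\in\{2,3\}$. Apply the layer decisions just found at all ages, which changes the charge by $2^{-\Omega(n)}$. Let $T$ be the AoII on arrival at the gate, and put
$$\Phi(z)=\mathbb E\big[z^T;\ \text{the gate is reached}\big].$$
Nothing before the gate depends on $\theta$. By (10),
$$W(\mathsf k_j,a)=\text{const}-\tfrac34\gamma\,\mathbb E\big[\psi(\theta-T);\ \text{the gate is reached}\big]+O(n^{-14}).$$
Since $\sum_m\psi(m)z^m=z^2/\big((1-z)^2(1-z/2)\big)$, we obtain
$$\mathcal L_aW(\mathsf k_j,a)=-\tfrac34\gamma\,[z^{4n+10+a}]\ \Phi(z)\prod_{\ell=1}^3(1-h_\ell z)+O(n^{-14}),\tag{11}$$
where $[z^m]$ extracts a coefficient.

After a delivery in some layer, every later layer is either left in one slot or causes another delivery. Such paths have $T\le4n+3$, so they do not contribute to the coefficient in (11).

Now consider paths without a delivery that visit $(1,u_1),(2,u_2),(3,u_3)$ and enter the exit line at $\mathsf{out}_{4(n+1-u_4)}$. Here $u_1,u_2,u_3,u_4$ is a walk in the graph. If the source holds $m$ times in the layers, then
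$$T=a+4n+7+4(u_1-u_4)+m.$$
Holding in layer $\ell$ without a delivery is possible exactly when $u_\ell$ is not adjacent to $j$. Such a layer contributes the factor $(1-h_\ell z)^{-1}$ to $\Phi$. After multiplication by the product in (11), the walk contributes
$$\frac{z^{a+4n+7+4(u_1-u_4)}}{8n^4}\prod_{\ell\le3:\ u_\ell\text{ adjacent to }j}(1-h_\ell z).$$
The last product has degree at most $3$. So the power $z^{4n+10+a}$ occurs exactly when $u_1=u_4$ and all of $u_1,u_2,u_3$ are adjacent to $j$, that is, when these three vertices form a 4-clique with $j$. Its coefficient is then $-h_1h_2h_3/(8n^4)$. Summing over walks and substituting in (11) gives (8). ∎
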